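# Optimal Stall Time for Prefetching and Caching in the Bit-Model Under Resource Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bit-model of general caching, loading a page costs its size, i.e., the time that its transfer takes. Cristi and Wiese [STACS 2020] showed that the optimal cost for a cache of size $M$ can be matched in polynomial time with a cache of size $(1+\delta)M$. We ask whether this remains true if transfers overlap with computation, so that only the time during which the processor stalls is charged. This is offline integrated prefetching and caching with a single channel, which is solvable in polynomial time for pages of equal size [Albers, Garg, and Leonardi, JACM 2000].

For arbitrary sizes the answer depends on how pages are transferred. If a transfer can be paused and occupies only the space of the data that has arrived, we match the *optimal* stall time for $n$ requests in time $n^{O(1/\delta)}$, with a cache of size $(1+\delta)M$. Under the Exponential Time Hypothesis the exponent is optimal up to a constant factor, even without prefetching. If a transfer cannot be paused and reserves its space when it starts, there is a threshold at $2$. A cache of size $(2+\delta)M$ suffices, while with $(2-\delta)M$ it is NP-hard to come within any constant factor of the optimum. If in addition the channel is faster by a factor $1+\delta$, then $(1+\delta)M$ suffices for such transfers too.

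**2012 ACM Subject Classification** Theory of computation → Caching and paging algorithms

**Keywords and phrases** General caching, bit-model, prefetching, stall time, resource augmentation

## 1 Introduction

In offline general caching the input consists of a cache size $M\in\mathbb N$, a set of pages in which each page $q$ has a size $p(q)\in\{1,\dots,M\}$, and a sequence of requested pages $q_1,\dots,q_n$. The cache starts empty, and a page must be in the cache when it is requested. In the *bit-model* [14] we pay $p(q)$ whenever we load $q$. This problem is strongly NP-hard [9, 12]. However, Cristi and Wiese [10] proved that for each constant $\delta>0$ one can compute in polynomial time a solution for a cache of size $(1+\delta)M$ that costs no more than the optimum for size $M$.

A page costs its size because this is the time needed to transfer it. But the processor need not wait for a transfer that was started early enough. This leads to our question: *does a slightly larger cache still yield the optimum if we pay only for the time that the processor actually waits?*

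Formally, each request $j$ also has a processing time $c_j\in\mathbb N_0$. The processor serves the requests in their given order. Request $j$ takes $c_j$ consecutive time units, during which $q_j$ must be completely in the cache. In parallel, a single channel moves one byte per time unit into the cache, for one page at a time. An eviction is free and instantaneous, and it removes the whole page. We minimize the *stall time*, which is the completion time of request $n$ minus $\sum_j c_j$. There are two natural kinds of transfers.

- A *streamed* transfer may be paused and resumed. The page occupies as much space as has been transferred so far.
- An *atomic* transfer runs without interruption. The page occupies its full size from the start of the transfer.

We write $OPT_{\mathrm{str}}$ and $OPT_{\mathrm{at}}$ for the respective optimal stall times with cache size $M$. Note that $OPT_{\mathrm{str}}\le OPT_{\mathrm{at}}$. If all $c_j$ are zero, both variants are the bit-model. If all pages have the same size and all $c_j$ equal one, the atomic variant is the integrated prefetching and caching problem of Cao, Felten, Karlin, and Li [8], which Albers, Garg, and Leonardi [3] solved in polynomial time. We are not aware of any earlier guarantee on the stall time for arbitrary request sequences and page sizes.

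Stall time is not a sum of costs of individual loads, and bytes saved in one part of the sequence need not make up for bytes added in another. The argument in [10] relies on such a compensation. It cuts the sequence into pieces, gives up the pages kept across the cuts, and recovers the loss inside the pieces. We therefore need a different structure.

### 1.1 Our Contribution

For streamed transfers the answer to our question is yes. We identify $n^{O(1/\delta)}$ *nice* cache contents that dominate all others on every prefix of the request sequence. More precisely, any schedule can be replaced by a sequence of nice contents that, on each prefix, loads no more bytes and evicts at most $\delta M$ fewer bytes. The remaining problem is a shortest path problem with a buffer, which we solve exactly.

▶ **Theorem 1.** *For any $\delta\in(0,1]$ one can compute in time $n^{O(1/\delta)}$ a streamed schedule for cache size $(1+\delta)M$ with stall time at most $OPT_{\mathrm{str}}$.*

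When all $c_j$ are zero this is the caching result of [10], with the exponent reduced from $(1/\delta)^{O(1)}$ to $O(1/\delta)$.

For atomic transfers the answer is no, unless P = NP. We determine how much additional space is needed. It is essentially the size of the largest page, so for unrestricted sizes ($k=1$ below) the cache has to be doubled.

▶ **Theorem 2.** *Fix $k\in\mathbb N$ and $\delta\in(0,1/k]$, and consider instances in which each page has size at most $M/k$.*

- *One can compute in time $n^{O(1/\delta)}$ an atomic schedule for cache size $(1+1/k+\delta)M$ with stall time at most $OPT_{\mathrm{at}}$.*
- *For any constant $\alpha\ge1$ it is strongly NP-hard to compute an atomic schedule for cache size $(1+1/k-\delta)M$ with stall time at most $\alpha\cdot OPT_{\mathrm{at}}$.*

This barrier disappears if we also augment the channel slightly. The processor keeps its speed, so we cannot hide rounding errors in the processing times. Instead we round only during transfers of large pages, where the faster channel creates slack.

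▶ **Theorem 3.** *For any $\delta\in(0,1]$ one can compute in time $(n/\delta)^{O(1/\delta^2)}$ an atomic schedule for cache size $(1+\delta)M$ and channel speed $1+\delta$ with stall time at most $OPT_{\mathrm{at}}$.*

Slowing this schedule down by a factor $1+\delta$ gives a $(1+\delta)$-approximation of the total elapsed time, with the original channel and cache size $(1+\delta)M$.

Finally, the running time in Theorem 1 is essentially optimal, already for the problem studied in [10].

▶ **Theorem 4.** *Assuming the Exponential Time Hypothesis (ETH), no algorithm achieves the guarantee of Theorem 1 in time $f(\delta)\,n^{o(1/\delta)}$ for a computable function $f$. This holds even if all $c_j$ are zero and $M$ is polynomially bounded in $n$.*

### 1.2 Other related work

For pages of equal size, Cao et al. [8] gave 2-approximations for the elapsed time. The exact algorithm in [3] uses linear programming, and Albers and Witt [4] recast it as a multicommodity flow problem. For parallel disks and equal sizes, [3] and [2] bound the stall time using a few additional cache slots.

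For different sizes without prefetching, Bar-Noy et al. [5] gave a 4-approximation. Albers, Arora, and Khanna [1] obtained constant ratios by rounding a linear program, with additional space proportional to the largest page size.

Prefetching objects of different sizes has been studied for special access patterns. Examples are two-machine flow shops with a buffer [16], where each object is used once and both ways of accounting for space appear, and the offloading of activations in a chain of neural network layers [6].

Our structural lemma starts with the exchange argument behind Belady's rule [7] and, in the spirit of [1], rounds a fractional solution at the expense of space. The separate treatment of small and large pages and the name *nice* follow [10]. Lemma 7 uses an idea known from the gas station problem [15], namely splitting a path at the points where the fill level is known. The proof of Theorem 4 uses the correspondence with interval packing from [9] and the dummy requests from [12].

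## 2 Nice cache contents

We assume w.l.o.g. that $\delta$ is rational. Running times count arithmetic operations on numbers of polynomial length. We write $x^+=\max\{x,0\}$ and $p(C)=\sum_{q\in C}p(q)$. A schedule has finitely many events, and simultaneous events occur in a specified order.

A schedule is *tidy* if

- each transfer is completed, and its page is then requested before it is evicted,
- each eviction happens at the end of a request for the evicted page, and
- the cache ends up empty.

By omitting useless transfers and advancing evictions, we can make any schedule tidy without increasing its stall time or its space. We regard an eviction as part of finishing the corresponding request.

A *plan* for a set of pages $\mathcal Q$ is a sequence $\emptyset=C_0,C_1,\dots,C_n$ of subsets of $\mathcal Q$ with
$$C_j\in\{\,C_{j-1}\cup\{q_j\},\ C_{j-1}\setminus\{q_j\}\,\}\quad\text{for all } j. \tag{1}$$
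A request $j$ with $q_j\in\mathcal Q$ is a *miss* if $q_j\notin C_{j-1}$, and an *eviction* if $q_j\notin C_j$. Let $F(a)$ and $E(a)$ be the total sizes of the misses and of the evictions among the first $a$ requests. Then $F(a)-E(a)=p(C_a)$.

A tidy schedule induces a plan for $\mathcal Q$. The set $C_j$ contains the pages of $\mathcal Q$ among $q_1,\dots,q_j$ that were not evicted after their last request up to $j$. At any moment, let $z$ be the number of bytes of pages in $\mathcal Q$ transferred so far. We will use two facts.

- **(F1)** From the start of request $a$ on we have $z\ge F(a)$, since each miss needs its own transfer.
- **(F2)** While exactly $a$ requests are finished, the cache holds $z-E(a)$ bytes of pages in $\mathcal Q$.

Let $\eta>0$ be a parameter. A page is *small* if its size is at most $\eta$, and *large* otherwise.

▶ **Definition 5.** *For integers $0\le\sigma\le a\le\theta\le n$ let $W_a(\sigma,\theta)$ be the set of small pages that are requested both in $(\sigma,a]$ and in $(a,\theta]$. A set of pages is* nice at $a$ *if it is the union of at most $M/\eta+2$ sets $W_a(\sigma,\theta)$.*

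For each $a$ there are at most $(n+1)^{2M/\eta+4}$ nice sets, and we can enumerate them.

▶ **Lemma 6.** *Consider a tidy schedule for cache size $M$, and let $F,E$ belong to its plan for the small pages. There is a plan $C'_0,\dots,C'_n$ for the small pages, with functions $F',E'$, such that for each $a$ the set $C'_a$ is nice at $a$ and*
$$F'(a)\le F(a),\qquad E'(a)\ge E(a)-3\eta .$$

**Proof.** A *task* $i$ is a pair $s_i<t_i$ of consecutive requests for the same small page, and $p(i)$ is the size of that page. Distinct tasks have distinct starts $s_i$ and distinct ends $t_i$. Let $T$ be the set of tasks. For $x\in[0,1]^T$ we call $x_ip(i)$ the *mass* of $i$ and define
$$A_x(a)=\sum_{i:\,s_i\le a}x_ip(i),\qquad B_x(a)=\sum_{i:\,t_i\le a}x_ip(i).$$

We identify a set $K\subseteq T$ with its indicator vector. It defines a plan in which $C_a$ consists of the pages of the tasks $i\in K$ with $s_i\le a<t_i$. This plan has $F=\Pi-B_K$ and $E=\Pi-A_K$, where $\Pi(a)$ is the total size of the requests for small pages up to $a$. The plan of the given schedule arises in this way from some set $K$, and $A_K-B_K\le M$. Hence it suffices to find $K'\subseteq T$ with $B_{K'}\ge B_K$ and $A_{K'}\le A_K+3\eta$ whose plan consists of nice sets.

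*Uncrossing.* Among all $x\in[0,1]^T$ with $A_x\le A_K$ and $B_x\ge B_K$, choose one that minimizes $\sum_i x_ip(i)(t_i-s_i)$. Then
$$s_i<s_{i'},\quad t_{i'}<t_i,\quad x_i>0\qquad\Longrightarrow\qquad x_{i'}=1. \tag{2}$$
Otherwise we could move some mass from $i$ to $i'$. This would decrease the objective without increasing $A_x$ or decreasing $B_x$. Note also that $A_x-B_x\le M$.

*Cuts.* Call $(\sigma,\tau)\in\{0,\dots,n\}^2$ a *cut* if

- $x_i=0$ whenever $s_i\le\sigma$ and $t_i>\tau$, and
- $x_i=1$ whenever $s_i>\sigma$ and $t_i\le\tau$.

We construct a chain of cuts from $(0,0)$ to $(n,n)$. Let $(\sigma,\tau)\ne(n,n)$ be a cut. If $\sigma=n$ then $(n,\tau+1)$ is a cut, and if $\tau=n$ then $(\sigma+1,n)$ is a cut. Otherwise we continue with $(\sigma+1,\tau)$ or $(\sigma,\tau+1)$ if one of them is a cut.

Suppose that neither is. Then there is a task $i$ with $s_i=\sigma+1$, $t_i>\tau$, $x_i>0$, and a task $i'$ with $t_{i'}=\tau+1$, $s_{i'}>\sigma$, $x_{i'}<1$. By (2) we have $i=i'$. No other task starts at $\sigma+1$ or ends at $\tau+1$. Hence $(\sigma+1,\tau+1)$ is a cut, and we continue with it.

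*Boxes.* The *box* between a cut $(\sigma,\tau)$ and a later cut $(\sigma',\tau')$ of the chain is the set of tasks with $\sigma<s_i\le\sigma'$ and $\tau<t_i\le\tau'$. Advancing the later cut by one step adds at most one task to the box. So we can greedily choose cuts $(0,0)=(\sigma_0,\tau_0),\dots,(\sigma_m,\tau_m)=(n,n)$ from the chain such that the boxes $Q_1,\dots,Q_m$ between them have mass less than $2\eta$, and all but the last have mass at least $\eta$.

A task lies in *column* $r$ if $\sigma_{r-1}<s_i\le\sigma_r$. Such a task has $x_i=1$ if $t_i\le\tau_{r-1}$, has $x_i=0$ if $t_i>\tau_r$, and belongs to $Q_r$ otherwise.

*Rounding.* Let $X_r$ be the mass of $Q_1\cup\dots\cup Q_r$, and let $X_0=Y_0=0$. For $r=1,\dots,m$ let $\theta_r$ be the smallest integer in $[\tau_{r-1},\tau_r]$ with
$$Y_r:=Y_{r-1}+p(\{i\in Q_r: t_i\le\theta_r\})\ \ge\ X_r .$$
By induction $\theta_r$ exists. Since at most one task ends at $\theta_r$, induction also gives $Y_r<X_r+\eta$. Let $K'$ contain a task of column $r$ if and only if $t_i\le\theta_r$. Outside the boxes, $K'$ agrees with $x$.

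If $\sigma_{r-1}<a\le\sigma_r$, then $A_{K'}(a)-A_x(a)\le Y_r-X_{r-1}<3\eta$. Now let $\tau_{r-1}<a\le\tau_r$. If $a\le\theta_r$, then $K'$ contains all tasks of $Q_r$ that end by $a$, so $B_{K'}(a)-B_x(a)\ge Y_{r-1}-X_{r-1}\ge0$. If $a>\theta_r$, then $B_{K'}(a)-B_x(a)\ge Y_r-X_r\ge 0$. This proves both required inequalities.

*Niceness.* Since $\theta_1\le\dots\le\theta_m$, we have $K'=\bigcup_r\{i: s_i>\sigma_{r-1},\ t_i\le\theta_r\}$. Thus $C'_a$ is the union of the sets $W_a(\sigma_{r-1},\theta_r)$ over all $r$ with $\sigma_{r-1}<a<\theta_r$. If there are such indices, let $r_0$ be the smallest and $r_1$ the largest. For $r_0<r<r_1$, each task $i\in Q_r$ satisfies
$$s_i\le\sigma_{r_1-1}<a<\theta_{r_0}\le\tau_{r_0}<t_i .$$
Each of these boxes has mass at least $\eta$, so $(r_1-r_0-1)\eta\le A_x(a)-B_x(a)\le M$. Hence there are at most $M/\eta+2$ such indices. ◀

## 3 Streamed transfers

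In this section we prove Theorem 1. We will send the missed pages in the order of their requests. It then suffices to remember how many bytes are in the cache, and not which pages have been prefetched.

We first solve the resulting path problem. We traverse a directed acyclic graph while carrying a *level* $y$, which is initially $0$. There are two types of arcs.

- A *request arc* with parameters $(h,c,u,e)$, where $h\le u$, costs $(h-y)^+$ and changes the level to $\min\{\max\{y,h\}+c,\ u\}-e$.
- A *reset arc* with parameters $(h,d,\hat y)$ costs $(h-y)^++d$ and changes the level to $\hat y$.

A request arc describes the following steps. We stall until the cache holds $h$ bytes, compute for $c$ time units while filling the cache up to at most $u$, and evict $e$ bytes.

▶ **Lemma 7.** *A cheapest path from a given source to a given set of targets can be computed in time polynomial in the size of the graph.*

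**Proof.** Replace each request arc by two parallel arcs. The first is a *free* arc that behaves as before but may be used only if $y\ge h$. The second is a reset arc with parameters $(h,\,0,\,\min\{h+c,u\}-e)$.

Each old path is reproduced exactly by taking the free arc whenever $y\ge h$. Conversely, on every arc a higher level gives no higher cost and no lower new level. So each new path corresponds to an old path of no larger cost, and the optimum is unchanged.

Treat the source as the head of an artificial reset arc with $\hat y=0$. For each reset arc $f$ and each vertex $v$, compute in topological order the largest level $Y(f,v)$ with which $v$ can be reached after $f$ using only free arcs. By monotonicity, some optimal path attains these levels between consecutive reset arcs.

It remains to solve an ordinary shortest path problem whose vertices are the reset arcs. The step from $f$ to $g$ costs what $g$ costs at level $Y(f,\mathrm{tail}(g))$. We may stop at $f$ if a target can be reached after $f$ by free arcs. ◀

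It is convenient to construct schedules *with copies*. These may hold several copies of a page, each of which is transferred, counted, and evicted separately.

▶ **Lemma 8.** *Consider a streamed or atomic schedule with copies in which each transfer is completed before the next one starts. We can remove the copies, preserving this property and the times of the requests, without increasing the required cache size.*

**Proof.** Take the first transfer that starts while a copy of its page is in the cache. That copy is complete. Omit the transfer, and keep the old copy until both copies would have been evicted. During the period of the omitted transfer nothing enters the cache, so the occupied space does not grow. Afterwards it is at most what it was in the given schedule. Repeat this step until no such transfer is left. ◀

### The algorithm

Let $\eta=\delta M/3$ and $M'=M+3\eta=(1+\delta)M$. We create a vertex $(a,C)$ for each $a\in\{0,\dots,n\}$ and each set $C$ whose small pages form a set that is nice at $a$ and whose large pages have total size at most $M$. There are $n^{O(1/\delta)}$ vertices.

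We connect $(a-1,C)$ to $(a,C')$ if $C'\in\{C\cup\{q_a\},\,C\setminus\{q_a\}\}$ and $h:=p(C\cup\{q_a\})\le M'$. This is a request arc with parameters $(h,\,c_a,\,M',\,h-p(C'))$. Using Lemma 7, we compute a cheapest path from $(0,\emptyset)$ to a vertex with $a=n$.

Each such path is a plan for the set of all pages. Its $a$-th arc has $h=F(a)-E(a-1)$ and $e=E(a)-E(a-1)$.

▶ **Lemma 9.** *There is a path of cost at most $OPT_{\mathrm{str}}$.*

**Proof.** Take the plan of a tidy optimal schedule, and replace its small pages according to Lemma 6. Let $F',E'$ belong to the resulting plan for all pages.

We follow the optimal schedule over time. While exactly $a$ requests are finished, define $y^*=z-E'(a)$. By (F2) and Lemma 6 we always have $y^*\le M'$. By (F1) and Lemma 6, at the start of request $a$ we have $y^*\ge F'(a)-E'(a-1)=h$. In particular $h\le M'$, so the new plan is a path in our graph.

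Let $\Delta$ be the stall time of the optimal schedule so far minus the cost of the path so far. We show that
$$\Delta\ge0\qquad\text{and}\qquad y+\Delta\ge y^* \tag{3}$$
hold throughout. They hold initially, and each request consists of four steps.

1. While the optimal schedule stalls, $\Delta$ grows at rate one and $y^*$ grows at rate at most one.
2. When the request starts, the path pays $(h-y)^+\le(y^*-y)^+\le\Delta$. The level rises by the same amount, so $y+\Delta$ is unchanged.
3. During the request, $y^*$ grows by at most $c_a$ and stays at most $M'$. The level grows by $c_a$ or becomes $M'$.
4. Both $y$ and $y^*$ decrease by $e$.

Each step preserves (3). At the end, $\Delta\ge0$ gives the claim. ◀

▶ **Lemma 10.** *From a path of cost $D$ we can compute a streamed schedule for cache size $M'$ with stall time at most $D$, in which each transfer is completed before the next one starts.*

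**Proof.** Before request $a$ we stall for $(h-y)^+$ time units with the channel running. During the request the channel runs as long as the level is below $M'$. The bytes go to the misses of the plan in order, with a new copy for each miss, and bytes beyond the last miss are not sent. We evict as the plan prescribes.

The occupied space never exceeds the level, which is at most $M'$. When request $a$ starts, at least $h+E(a-1)=F(a)$ bytes have been sent, so $q_a$ is present. Finally we apply Lemma 8. ◀

Lemmas 7, 9, and 10 prove Theorem 1.

## 4 Atomic transfers

We first determine the threshold for the cache size, and then turn to the faster channel.

**Proof of Theorem 2.** For the first part, take the schedule of Lemma 10 for a cheapest path. Start each transfer at the same moment as before, but run it without interruption and reserve its space at once. No transfer ends later than before. Only one page was in transit at any time, so we need at most $M/k$ additional space. The stall time is at most $OPT_{\mathrm{str}}\le OPT_{\mathrm{at}}$.

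For the second part we use the following problem, which contains 3-Partition and is strongly NP-hard [13]. Given positive integers with sum $mW$, where $m\ge2$, decide whether they can be split into $m$ groups of sum $W$ each. Fix an integer $R>\alpha$. By scaling, we assume that $W$ and all given integers are multiples of $R$.

Let $P=\lceil 2(mW+1)/\delta\rceil\ge R$ and $M=kP+mW+1$. Then
$$(1+1/k-\delta)M<(k+1)P .$$
There is a page $o$ of size $1$, and an *item* page for each given integer, with that integer as its size. There are also $k-1$ *filler* pages and pages $g_1,\dots,g_m$, all of size $P\le M/k$. We write a request as a pair of a page and a processing time. The sequence consists of

1. the request $(o,(k-1)P)$, followed by all fillers with processing time zero,
2. the requests $(o,P),(g_r,W)$ for $r=1,\dots,m$,
3. all fillers and all items with processing time zero.

Let $\Gamma_r=(k-1)P+(r-1)(P+W)$. The total processing time is $\Gamma_{m+1}$, and the total size of all pages is $\Gamma_{m+1}+1$.

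Suppose that the groups exist. We load $o$, and then the fillers during the first request. We load $g_r$ during the request that precedes $(g_r,W)$, and the $r$-th group during $(g_r,W)$. Afterwards we evict $g_r$. This needs cache size $M$ and has stall time $1$.

Conversely, consider a tidy atomic schedule with cache size less than $(k+1)P$ and stall time $D<R$. No page of size $P$ is transferred twice, as otherwise the channel would work for longer than $\Gamma_{m+1}+D$. So the fillers stay in the cache between their two requests. For $r\ge2$, there is therefore no room for $g_r$ during the request for $g_{r-1}$. Hence the transfer of $g_r$ starts after that request, and thus at time $\Gamma_r$ or later. It ends by time $\Gamma_r+P+D$, so it starts in $[\Gamma_r,\Gamma_r+D]$.

The transfers of $g_2,\dots,g_m$ cut the schedule into $m$ periods. The first has length at most $\Gamma_2+D$ and contains $k$ transfers of length $P$, which leaves at most $W+D$ time units. Each other period has length at most $W+D$. Every item is transferred within a single period. Since $D<R$, the items of each period have total size at most $W$, so the groups exist.

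Thus an algorithm as in the theorem returns a schedule with stall time less than $R$ if and only if the groups exist. ◀

### 4.1 A slightly faster channel

We now prove Theorem 3. We schedule the transfers of large pages explicitly, stream the small pages between them, and make the latter transfers atomic at the end.

Let $\eta=\delta^2M/7$ and $\gamma=\delta\eta/5$. A large page is *huge* if its size is at least $2\eta/\delta$, and *medium* otherwise. Since $(1+\delta)(p(q)-2\gamma)\ge p(q)+\delta p(q)-4\gamma$, we have
$$(1+\delta)(p(q)-2\gamma)\ \ge\ \begin{cases}p(q)+\gamma&\text{if $q$ is medium,}\\ p(q)+\gamma+\eta&\text{if $q$ is huge.}\end{cases} \tag{4}$$

We *split* each request $j$ with $c_j>0$ into $O(1/\delta^3)$ consecutive requests for $q_j$. Pieces of length at most $\gamma$ cover its first $\min\{c_j,M\}$ time units, and one more piece covers the rest, if there is any.

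▶ **Lemma 11.** *The split instance has a tidy atomic schedule with cache size $M$, speed one, and stall time $OPT_{\mathrm{at}}$, in which no transfer starts or ends during a request longer than $\gamma$. Conversely, each atomic schedule for the split instance yields one for the original instance with the same cache size and speed and no larger stall time.*

**Proof.** Take a tidy optimal schedule and consider its transfers in order. If a transfer starts during a request, advance it to the start of this request or to the end of the preceding transfer, whichever is later. Nothing is evicted during a request, so the occupied space stays at most its value at the end of the request.

Now the channel is busy only in an initial part of each request. This part is shorter than $M$, because all bytes sent in it are in the cache together with the requested page. Splitting the requests gives the first claim.

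For the converse, make the schedule tidy. From the start of the first piece of request $j$ to the end of its last piece, only $q_j$ can be evicted. Cancel the evictions and reloads of $q_j$ between the pieces. The occupied space stays at most its value at the end of the last piece. Then serve all of request $j$ from the start of its first piece. ◀

From now on we work with the split instance, and $n$ denotes its number of requests.

### The algorithm

Let $a\le b$, let $S$ be nice at $a$, and let $S'$ be nice at $b$. Consider the sequences $S=S_a,\dots,S_b=S'$ that satisfy (1) and in which each $S_j$ is nice at $j$. We define $h(a,S,b,S')$ as $p(S)$ plus the minimum total size of the misses on small pages in such a sequence, and as $\infty$ if there is no such sequence. This is an ordinary shortest path computation. The value is the number of bytes of small pages that must be present in order to serve requests $a+1,\dots,b$ without the channel.

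We create a vertex $(a,S,L)$ for each $a$, each $S$ that is nice at $a$, and each set $L$ of large pages with $p(L)\le M$. The level now counts only bytes of small pages. Let $u(L)=M+3\eta-p(L)$.

There are arcs from $(a,S,L)$ to $(b,S',L')$ only if $a\le b$ and $L$ contains all large pages among $q_{a+1},\dots,q_b$. With $h=h(a,S,b,S')$, they are the following.

- There is a request arc with parameters $(h,\,c_b,\,u(L),\,h-p(S'))$ if $b=a+1$, $L'\in\{L,\,L\setminus\{q_b\}\}$, and $h\le u(L)$.
- There is a *transfer arc* for each large page $q\notin L$ and each $\beta\in\{0,\gamma,2\gamma,\dots\}$ with $h+\beta\le u(L\cup\{q\})$, provided that $L'$ arises from $L\cup\{q\}$ by removing some (possibly none) of $q_{a+1},\dots,q_b$. It is a reset arc with parameters
$$\Big(h+\beta,\quad \big(p(q)-2\gamma-\textstyle\sum_{j=a+1}^bc_j\big)^+,\quad p(S')+\beta+\gamma\Big).$$

A transfer arc serves requests $a+1,\dots,b$ while $q$ is loaded, and it holds $\beta$ prefetched bytes for later requests. The graph is acyclic, since each arc increases $a$ or enlarges $L$. Its size is $(n/\delta)^{O(1/\delta^2)}$, also in terms of the original $n$. Using Lemma 7, we compute a cheapest path from $(0,\emptyset,\emptyset)$ to a vertex with $a=n$.

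▶ **Lemma 12.** *There is a path of cost at most $OPT_{\mathrm{at}}$.*

**Proof.** Take the schedule of Lemma 11. We shrink the time interval of each transfer of a large page $q$ to a *slot*. If the transfer starts during a request, the slot starts when this request is finished. If the transfer ends during a request, the slot ends just before this request starts. Otherwise the respective endpoint is unchanged.

The slots are disjoint, and the slot of $q$ has length at least $p(q)-2\gamma$. No small page is transferred in a slot. Each request lies inside a slot or outside all slots.

Apply Lemma 6 to obtain $C',F',E'$, and let $z$ count bytes of small pages. While exactly $a$ requests are finished, let $S=C'_a$ and $y^*=z-E'(a)$. Let $L$ be the set of large pages for which a slot has ended and which have not been evicted since. All pages in $L$ are in the cache, so (F2) and Lemma 6 give $y^*\le u(L)$. At the start of the slot of $q$ they even give $y^*\le u(L\cup\{q\})$.

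We use a request arc for each request outside the slots and a transfer arc for each slot. We claim that (3) holds outside the slots. For stalls and requests there, the argument of Lemma 9 applies with $u(L)$ in place of $M'$.

Consider the slot of a page $q$, and let it contain requests $a+1,\dots,b$. At its start we have $q\notin L$, and all large pages requested in it are in $L$. The value $z$ is constant during the slot, so $z\ge F'(b)$ by (F1) and Lemma 6. Let $\beta$ be $z-F'(b)$ rounded down to a multiple of $\gamma$, and let $S'=C'_b$. The sequence $C'_a,\dots,C'_b$ shows that $h\le F'(b)-E'(a)$. Hence at the start of the slot
$$h+\beta\ \le\ z-E'(a)\ =\ y^*\ \le\ u(L\cup\{q\}),$$
so the transfer arc exists.

The first part of its cost is $(h+\beta-y)^+\le(y^*-y)^+\le\Delta$. The second part is at most the stall time of the schedule within the slot. So $\Delta\ge0$ at the end of the slot. The new level is
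$$p(S')+\beta+\gamma\ \ge\ \big(F'(b)-E'(b)\big)+\big(z-F'(b)\big)\ =\ z-E'(b),$$
and the right-hand side is the value of $y^*$ at that moment. Thus (3) is preserved, and the lemma follows. ◀

▶ **Lemma 13.** *From a path of cost $D$ we can compute an atomic schedule for cache size $(1+\delta)M$ and speed $1+\delta$ with stall time at most $D$.*

**Proof.** Concatenating the sequences that attain the values $h$ along the path gives a plan for the small pages. Let $F,E$ belong to it.

*Streaming the small pages.* We first build a schedule with copies in which only the large transfers are atomic. Small pages are evicted according to the plan. Large pages are evicted at the end of the arc that removes them. A request arc is executed as in Lemma 10, with $u(L)$ in place of $M'$.

For a transfer arc, we stall for $(h+\beta-y)^+$ time units while sending bytes of small pages, and we set the level to $h+\beta$. Then a slot of length $\max\{p(q)-2\gamma,\ \sum_{j=a+1}^bc_j\}$ begins. In it, the processor serves requests $a+1,\dots,b$ and waits for the remaining time. The channel does the following at speed $1+\delta$, which fits into the slot by (4).

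1. If $q$ is huge, it pauses for $\eta/(1+\delta)$ time units.
2. It transfers $q$.
3. It sends $\gamma$ bytes of small pages.

The evictions of small pages in the slot have total size $h-p(S')$. So the level at its end is $p(S')+\beta+\gamma$, as required. The total stall time is at most $D$.

The level may also be lowered without an eviction, when it is set to $h+\beta$ or capped at $u(L)$. In that case we cancel the corresponding number of most recently sent bytes of small pages, i.e., we do not send them in the first place.

While exactly $a$ requests are finished, the number of bytes sent and not yet cancelled is $y+E(a)$. For each $j$, this number is at least $F(j)$ at all times from the start of request $j$ on. Indeed, an arc from $a$ to $b$ brings it to at least $h+E(a)=F(b)$ before serving its requests, and never lowers it below this value. We assign the remaining bytes to the misses in order and omit those beyond the last miss. Then each page is present when it is requested.

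By induction along the path, the level at a vertex $(a,S,L)$ is at most $u(L)+\gamma$, and the occupied space is always at most $M+3\eta+\gamma$.

*Making the small transfers atomic.* Consider a transfer of a small page $f$ whose bytes start to flow at time $t_0$ and which ends at time $t_1$. The intervals $(t_0,t_1)$ of different small transfers are disjoint. Reserving the full size of $f$ from $t_0$ on therefore needs at most $\eta$ additional space.

Let $t\le t_1$ be the first moment at which the time in $[t_0,t]$ not used by large transfers equals $p(f)/(1+\delta)$. Each large transfer that overlaps $(t_0,t)$ is contained in $[t_0,t]$. None of them is huge. Indeed, the pause before a huge one would start after $t_0$ and would by itself provide the required time.

We rearrange $[t_0,t]$ so that these medium transfers come first, back to back and in their old order, followed by an uninterrupted transfer of $f$. No transfer ends later than before, and each medium transfer is advanced by at most $\eta/(1+\delta)$. The old starting times of large transfers are more than $\eta/(1+\delta)$ apart. So, after we do this for all small transfers, at each moment at most one medium page is in the cache ahead of its old starting time.

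All transfers are now atomic, and the occupied space is at most
$$M+3\eta+\gamma+\eta+2\eta/\delta\ \le\ M+7\eta/\delta\ =\ (1+\delta)M .$$
Finally we remove the copies by Lemma 8. ◀

Lemmas 7, 11, 12, and 13 prove Theorem 3.

## 5 A lower bound for the running time

In Multicolored Clique we are given a graph $G$ with vertex set $V=V_1\dot\cup\dots\dot\cup V_k$, and we look for a clique with one vertex in each class. Under ETH there is no algorithm for this problem with running time $f(k)|V|^{o(k)}$ for a computable function $f$ [11, Chapter 14]. We may assume that there is an edge between any two classes.

**Proof of Theorem 4.** We build a network with layers $0,\dots,\Lambda$, in which each arc leads from one layer to the next. Each arc has *width* one unless stated otherwise.

- Layer $0$ is a source. It has an arc to each of the $k$ nodes of layer $1$.
- Layer $2$ is a copy of $V$. The $i$-th node of layer $1$ has an arc to each vertex of $V_i$.
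- For each pair $i<j$ we append three layers, the last of which is a new copy of $V$. For each edge $e=\{v,w\}$ between $V_i$ and $V_j$ there is a node $x_e$ in the first and a node $y_e$ in the second of these layers. We add arcs from the previous copies of $v$ and $w$ to $x_e$, an arc of width two from $x_e$ to $y_e$, and arcs from $y_e$ to the new copies of $v$ and $w$. Each vertex outside $V_i\cup V_j$ is joined to its new copy by its own path of three arcs.
- The last layer is a sink, with an arc from each vertex of the last copy of $V$.

A set of arcs is *balanced* if its total width leaving the source is $k$, and at each node other than the source and the sink its entering and leaving widths agree. A multicolored clique gives a balanced set, by following its vertices and edges through the network.

Conversely, a balanced set enters exactly one vertex of each class in layer $2$. In the part for the pair $i<j$, the vertex entered in $V_i$ continues to some node $x_e$. Then the arc $(x_e,y_e)$ is used, and so are both arcs into $x_e$ and both arcs out of $y_e$. Hence $e$ joins the vertices entered in $V_i$ and $V_j$, and the same $k$ vertices are entered in the next copy of $V$. By induction they form a clique.

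Number the nodes $0,\dots,N$ layer by layer. An arc $(s,t)$ *crosses gap* $v$ if $s\le v<t$. A set of arcs is balanced if and only if it crosses each gap $v\in\{0,\dots,N-1\}$ with total width exactly $k$. Let
$$Z=(2k+1)N+1,\qquad U=Z+N,\qquad M=(k+2)U,\qquad \delta=\frac1{2k+4}.$$
An arc $(s,t)$ of width $\omega$ becomes a page of size $\omega(Z+t-s)\le\omega U$. For $v=0,\dots,N$ we request the pages of the arcs entering $v$, then those of the arcs leaving $v$, and then a new dummy page of size $2U$. All processing times are zero. Both $n$ and $M$ are polynomial in $|V|$, and $n\ge|V|$. Let $\Pi$ be the total size of all requests.

Consider a tidy schedule for cache size $(1+\delta)M=(k+\tfrac52)U$. Let $K$ be the set of arcs whose pages stay in the cache between their two requests. The stall time is at least the number of transferred bytes, which is $\Pi-p(K)$. Because of the dummy requests, the arcs of $K$ that cross any one gap have total size at most $(k+\frac12)U<(k+1)Z$. So they have total width at most $k$. All arcs between two consecutive layers cross a common gap. Therefore
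$$p(K)=Z\sum_{(s,t)\in K}\omega(s,t)+\sum_{(s,t)\in K}\omega(s,t)(t-s)\ \le\ Z\Lambda k+Nk .$$
The second sum equals the sum of the widths over all $N$ gaps, so equality is possible only if $K$ is balanced.

Conversely, let $K$ be balanced. Load pages on demand, and keep a page after a request only if it belongs to $K$ and is still to be requested again. During each request, the other pages in the cache cross a common gap, so they have total size at most $kU$. The requested page has size at most $2U$. Hence cache size $M$ suffices, and the stall time is $\Pi-k(Z\Lambda+N)$.

Thus an algorithm with the guarantee of Theorem 1 returns a schedule with stall time at most $\Pi-k(Z\Lambda+N)$ if and only if $G$ has a multicolored clique. Since $1/\delta=2k+4$, the theorem follows. ◀

## 6 Conclusion and open problems

With a $(1+\delta)$ times larger cache, the optimum of the bit-model can still be matched in polynomial time when streamed transfers overlap with computation. For atomic transfers and unrestricted page sizes, the threshold for the cache size is twice the original, unless P = NP. A slightly faster channel brings the required factor back to $1+\delta$.

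We do not know whether the faster channel alone suffices in Theorem 3, or whether the exponent there can be lowered to $O(1/\delta)$. Lemma 6 uses that a byte of space and a byte of transfer are interchangeable between pages. It therefore does not cover transfer times with an additional latency per page. Another open case is that of evictions which also occupy the channel, as they do for modified pages.
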